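# Learning the Valuations of a Constrained-Additive Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an iterated-logarithm factor, how many demand queries are needed to learn the values of an agent who is additive subject to an *arbitrary* downward-closed constraint $\mathcal F$. The answer is governed by one parameter, the *entropic covering number* $\kappa$ of $\mathcal F$. With $n$ items and integer values up to $W\ge n$, every algorithm needs $\Omega(\kappa\log W)$ queries, and a randomized *descending sweep* algorithm uses $O(\kappa(\log^*\kappa)^2\log W)$. For symmetric constraints, $\kappa=n/\log|\mathcal F|$, so a query can be made to yield nearly as much information as its answer can hold. For matchings in a complete bipartite graph, among other examples, the bounds agree up to a constant. Without symmetry, counting possible answers can underestimate the complexity by a factor of $\Omega(\log n/\log\log n)$, even for a knapsack constraint.

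## 1. Introduction

A seller who wants to know what her goods are worth to a buyer can post prices and watch what he takes. Each such experiment is a *demand query*. If the buyer has a use for every combination of goods, the seller can run one binary search per good, all at once. The problem changes when the goods compete. An item may then be declined because its price is too high, or because something else is a better deal, and the seller is not told which.

Zhang & Conitzer (2020) showed that this competition is itself a source of information. Their buyer wants at most $k$ of $n$ items. Offering him $k$ items at a time gives $k$ bits per query. Their biased binary search offers all items together and obtains about $k\log(n/k)$ bits per query, the most that the name of a $k$-set can convey. As the main direction left open, they ask about richer classes of valuations, such as matroid-demand agents.

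We consider every *constrained-additive* agent. Such an agent may buy any bundle in a downward-closed family $\mathcal F$: an independent set of a matroid, a matching, a set of tasks with no conflicts, or a load that fits in a knapsack. In abstract form, an optimizer maximizes a hidden linear objective over $\mathcal F$. We may shift the objective and observe the maximizer, and we wish to recover the objective.

Biased binary search relies on a reference item, whose purchase bounds the utility of every declined item. For general $\mathcal F$ no such inference is available. An item of large utility may be declined because it conflicts with many items of small utility. The answer to a query is then a system of inequalities between sums of values, and it is unclear whether its information can be collected round after round. We show that it can, for every $\mathcal F$.

### 1.1. Our Results

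In Section 2 we introduce the *entropic covering number*

$$\kappa(\mathcal F)=\min_{T}\ \max_{\emptyset\ne S\subseteq[n]}\ \frac{|S|}{H(T\cap S)},$$

where $T$ ranges over random feasible sets and $H$ is Shannon entropy. We prove that for values in $\{0,\dots,W\}$ with $W\ge2$, the randomized query complexity $Q(\mathcal F,W)$ satisfies

$$\Omega(\kappa\log W)\ \le\ Q(\mathcal F,W)\ \le\ O\big(\kappa\,(\log^*\kappa)^2\log(nW)\big).$$

The constants are absolute. The upper bound is the main result. Parallel binary search on feasible sets can be worse than optimal by a factor of order $\log n$, and this is the factor that Zhang and Conitzer recover for small $k$. Our theorem says how much of it can be recovered under each constraint.

In Section 3 we evaluate $\kappa$. For symmetric constraints it equals $n/\log|\mathcal F|$, and we give conditions under which the $\log^*$ factor disappears. For example, a buyer who wants a matching in $K_{d,d}$ has query complexity $\Theta(d\log W/\log d)$ when $W\ge d^2$. For general constraints, $\kappa$ has an economic description. Up to a constant, it is the largest ratio of the expected sum of the item values to the expected value of the grand bundle, when values are independent exponentials.

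The factor $(\log^*\kappa)^2$ remains a gap in general. We assume that $\mathcal F$ is known, and we count queries rather than running time.

### 1.2. Related Work

The closest work is that of Zhang & Conitzer (2020), whose bounds for $k$-demand agents also address the leading constant. To our knowledge, no comparable characterization was known for general constraints. Goldberg et al. (2020) learn strong substitutes demand, with bounds in terms of the length of a bid list. Blum et al. (2004) and Lahaie & Parkes (2004) relate elicitation to query learning, and Blumrosen & Nisan (2009) compare demand queries with other query types. Balcan et al. (2014) treat divisible goods and budgets. In online inverse optimization (e.g., Oki & Sakaue, 2026), the learner does not choose the instances and is measured by regret. Constrained-additive buyers are a standard model in mechanism design (Rubinstein & Weinberg, 2015).

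Our proofs borrow from several areas. Lemma 3 is due to Li (2026), who used it to solve the fractional form of a convexity problem of Talagrand (2010). Barvinok & Samorodnitsky (2007) estimate $\log|\mathcal F|$ by maximizing random weights with exponential tails. Proposition 3 is a weighted version of their result, and their coordinate-by-coordinate argument also suggested the coupling in Lemma 1. During our sweeps the buyer behaves like a max-weight scheduler (Tassiulas & Ephremides, 1992), and the charging argument in Lemma 4 is in the spirit of analyses of Longest Wait First (Edmonds & Pruhs, 2005; Chekuri et al., 2009). The lower bound adapts the cut-set converse of network information theory (Cover & Thomas, 2006).

## 2. Active Preference Elicitation

Let $\mathcal F\subseteq2^{[n]}$ be closed under taking subsets and contain all singletons. Its members are the *feasible* sets. The buyer has unknown values $v_i\in\{0,\dots,W\}$. A query is a price vector $p\in(\mathbb R\cup\{\infty\})^n$. Its answer is the set $T\in\mathcal F$ maximizing $\sum_{i\in T}(v_i-p_i)$, with ties broken by a fixed order on $\mathcal F$. As in Zhang and Conitzer's model, prices may be negative. Let $Q(\mathcal F,W)$ be the least number of queries with which a randomized algorithm can output $v$ with probability at least $2/3$, for every $v$.

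Logarithms are in base 2, and $\log^*x$ is the least $c\ge1$ such that the $c$-fold logarithm $\log^{(c)}x$ is at most 1. We write $h$ for the binary entropy function. It satisfies $h(x)\le x\log(e/x)$, and the right side is increasing on $(0,1]$. For a vector $w$, we write $w(S)=\sum_{i\in S}w_i$.

**Definition 1.** The *entropic covering number* $\kappa$ of $\mathcal F$ is the least number for which some distribution $\mu$ on $\mathcal F$ satisfies

$$H(T\cap S)\ge|S|/\kappa\qquad\text{for all }S\subseteq[n],\text{ where }T\sim\mu.$$

For comparison, the fractional covering number $\chi$ is the least number for which some random feasible set contains each item with probability at least $1/\chi$. We have $\kappa\geq 1$ and

$$\chi/\log(e\chi)\le\kappa\le\chi\le n.\tag{1}$$

For the first inequality, take $S=\{i\}$ with $\Pr[i\in T]\le1/\chi$. For the second, use a uniformly random subset of a random set attaining $\chi$.

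The baseline algorithm repeatedly draws a random set attaining $\chi$ and bisects the value intervals of its items. Each query multiplies the expected total interval length by at most $1-1/(2\chi)$, so

$$Q(\mathcal F,W)=O(\chi\log(2nW)).\tag{2}$$

### 2.1. The Descending Sweep Algorithm

The algorithm runs many descending-price auctions at once, with random starting times. Say that an item *arrives* when its price falls below its value. If the buyer takes it soon after it arrives, the sale price is close to the value, and one purchase reveals many bits. The seller must therefore keep the auctions uncongested. She does so by letting an item rest for $g$ sweeps before a sweep in which it is expected to gain $g$ bits. The right choices of $g$ depend on the item, and we compute them first.

**Types.** Fix $\mu$ attaining $\kappa$. Given an order of the items, let $H_i$ be the entropy of the indicator of $i\in T$, conditioned on the indicators of the earlier items. For weights $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$, the order $1,\dots,n$ gives

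$$\sum_i\lambda_iH_i=\sum_i(\lambda_i-\lambda_{i+1})H(T\cap[i])\ge\frac1\kappa\sum_i\lambda_i .$$

Any nonnegative weights can be sorted in this way. By the minimax theorem, there is a random order with $\mathbb E H_i\ge1/\kappa$ for all $i$.

The *sampler* draws this order and goes through the items. It accepts item $i$ with its conditional probability $P_i$ under $\mu$, given the earlier decisions. Its output is feasible, and $\mathbb E\,h(P_i)\ge1/\kappa$.

Let $q_g=2^{-5(g+1)}$. The *type* of $i$ in a run of the sampler is the least integer $g\ge1$ with $P_i\ge q_g$. If $P_i=0$, the item has no type. Define

$$r_{i,g}=\Pr[i\text{ has type }g],\qquad a_{i,g}=g\,q_g\,r_{i,g}.$$

An item of type $g$ has $h(P_i)\le2^{10}gq_g$. For $g=1$ the right side is 1, and for $g\ge2$ we use $P_i<2^{-5g}$. With $G=\lceil\log\kappa\rceil+1$, we get

$$\sum_{g\ge1}a_{i,g}\ge\frac{2^{-10}}{\kappa},\qquad\sum_{g>G}a_{i,g}\le\sum_{g>G}2^{-4g-5}\le\frac{2^{-12}}\kappa.\tag{3}$$

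**Bands.** Split $\{1,\dots,G\}$ into intervals, called *bands*, that start at the tower numbers $1,2,4,16,2^{16},\dots$. There are $J=O(\log^*\kappa)$ bands. Let $K=2^{12}\kappa J$. By (3), we can assign each item $i$ to a band on which $\sum_ga_{i,g}\ge1/K$.

We treat the bands one after another. Fix a band with first element $g_0$, and let $V$ be the set of items assigned to it. Set

$$L=\max\{10,\min\{2^{g_0},G\}\},\qquad N=4L,\qquad m=\lceil2^{27}K\rceil.$$

We make no attempt to optimize constants. Call a pair $(i,g)$ *usable* if $i\in V$, $g$ is in the band, and $a_{i,g}\ge1/(2KL)$. The usable pairs of any one item have total $a$-mass at least $1/(2K)$. Normalize these masses to a probability distribution $(f_{i,g})_g$. Every usable pair then satisfies

$$g\le L\le2^{g+3},\qquad\frac{f_{i,g}}g\le2Kq_gr_{i,g},\qquad r_{i,g}\ge\frac{2^{5g}}{KL^2}.\tag{4}$$

**Timetables.** A *timetable* for item $i$ is a random partition of $\mathbb Z$ into intervals. The interval containing 0 has length $g$ with probability $f_{i,g}$, and is placed uniformly among its $g$ possible positions. The other lengths are independent, with probabilities proportional to $f_{i,g}/g$. Item $i$ is *active with type $g$* in sweep $j$ if an interval of length $g$ ends at $j$. This is a stationary renewal process, so for every $j$,

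$$\Pr[i\text{ is active with type }g\text{ in sweep }j]=f_{i,g}/g.\tag{5}$$

Algorithm 1 maintains an interval $I_i$ containing $v_i$, and a floor $b_i$ toward which the price descends. Any item whose price is not specified has price $\infty$.

---

**Algorithm 1** Descending Sweeps (one band)

**Input:** $V$, $L$, $N$, $m$, $(f_{i,g})$, $W$, failure probability $\beta$. **Output:** $(v_i)_{i\in V}$.

1. Let $I_i=[0,W]$ for all $i\in V$.
2. Repeat for $\lceil2\log(nW/\beta)/L\rceil$ *phases*:
   - For each $i\in V$, let $\ell_i=|I_i|$ and $b_i=\min I_i-\ell_i$, and draw a fresh independent timetable.
   - For each *sweep* $j=1,\dots,N$:
     - Put the active items on offer. For each, draw $\theta_i$ independently and uniformly from $[0,m]$.
     - For each *tick* $s=1,\dots,3m$, do the following 16 times:
       - *Sale query.* Post $p_i=b_i+2\ell_i\,2^{-N(s-\theta_i)/m}$ on the items on offer. Let $T$ be the answer.
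       - *Check query.* Post $p_i+2^{-L}\ell_i$ on the items of $T$. For each $i\in T$ that is now declined, let $I_i=[p_i,\ p_i+2^{-L}\ell_i]$.
       - For each $i\in T$, let $b_i=p_i$ and withdraw $i$ for the rest of the sweep.
     - Withdraw all remaining items.
3. If every $|I_i|<1$, output the integer in each $I_i$. Otherwise report failure.

---

**Theorem 1.** *Run Algorithm 1 on each band, with $\beta=1/(3J)$. It never outputs a wrong value, it finds all values with probability at least $2/3$, and the number of queries is*

$$O\big(\kappa J^2\log(2nW)\big)=O\big(\kappa(\log^*\kappa)^2\log(2nW)\big).$$

The difficulty in the proof is that the buyer, and not the seller, decides which of the arrived items to take. We show that independent random arrivals *could* be served promptly (Lemma 1). We then consider the midpoints of the actual waiting periods. Although they depend on all of the buyer's choices, they are no more concentrated than independent arrivals (Lemma 2), so they too could be served promptly (Lemma 3). If many waits were long, serving items at their midpoints would give the buyer more utility than he actually obtained (Lemma 4).

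**Notation for one phase.** Fix a phase and condition on everything before it. The numbers $\ell_i$ do not change during the phase. Let

$$\Lambda=\ell(V),\qquad\eta=2^{-N}\Lambda.$$

The *gap* of item $i$ is $y_i=v_i-b_i$. It starts in $[\ell_i,2\ell_i]$ and never increases. It stays positive almost surely, since a sale price is at most $v_i$ and equals $v_i$ with probability zero.

In a given sweep, let $A$ be the set of active items, $g_i$ their types, and $y_i$ their gaps at the start of the sweep. The *arrival time* of $i\in A$ is

$$t_i=\theta_i+\frac mN\log\frac{2\ell_i}{y_i}\ge0.$$

While $i$ is on offer, its utility at tick $s$ is $U_i(s-t_i)$, where

$$U_i(x)=y_i\big(1-2^{-Nx/m}\big).$$

This function is increasing and concave, with $U_i(0)=0$. Let $s_i$ be the tick at which $i$ is sold, or $3m+1$ if it is not sold. The *midpoint* of $i$ is $\phi_i=(t_i+s_i)/2$.

For a usable pair $(i,g)$, let $\delta_g=\lfloor m/(2^{g+7}L)\rfloor$. By (4),

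$$\frac{r_{i,g}\,m}{2^{g+7}L}\ge\frac{2^{20}\,2^{4g}}{L^3}\ge256L .$$

Since $r_{i,g}\le1$, the rounding in $\delta_g$ loses at most a factor of two, and

$$r_{i,g}\,\delta_g\ge128L.\tag{6}$$

The *blocks* of $(i,g)$ are the intervals $(0,\delta_g],(\delta_g,2\delta_g],\dots$ that lie in $(0,3m]$. Divide each block into $\lfloor r_{i,g}\delta_g/2\rfloor$ equal half-open intervals, called *cells*. A cell has length at most $4/r_{i,g}$. Cells of different pairs are regarded as different objects. For a cell $c$ of $(i,g)$, put $q_c=q_g$.

A set of cells is *schedulable* if there are feasible sets $R_1,\dots,R_{3m}$ and an exceptional set $Z\subseteq V$ such that:

- $\ell(Z)\le\eta$, and
- for each cell in the set whose item $i$ is outside $Z$, some tick $s$ in the block of that cell has $i\in R_s$.

**Lemma 1.** *Let $Y$ contain each cell $c$ independently with probability $q_c$. Then $Y$ is schedulable with probability at least $1-2^{-9L}$.*

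*Proof.* Run the sampler once for each tick $s$, in order, and let $R_s$ be its output. We use $Y$ to supply some of the sampler's randomness.

Suppose the run at tick $s$ reaches item $i$ with type $g$, the pair $(i,g)$ is usable, and $s$ lies in a block of $(i,g)$ that has an unexamined cell. Examine the first such cell. If it is in $Y$, accept $i$. Otherwise accept $i$ with probability $(P_i-q_g)/(1-q_g)$, which is well defined because $P_i\ge q_g$. In all other situations, use a fresh coin of bias $P_i$.

Membership of an unexamined cell in $Y$ is independent of the past. Hence every decision has conditional probability $P_i$, and the $3m$ runs are independent runs of the original sampler. In particular, each $R_s$ is feasible.

In a block of $(i,g)$, the number of ticks at which $i$ has type $g$ is binomial with mean $r_{i,g}\delta_g$. If it is at least half its mean, every cell of the block is examined, and each one in $Y$ causes $i$ to be accepted at a tick of the block. By (6) and the Chernoff bound, this fails with probability at most $e^{-16L}$.

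Let $Z$ consist of the items that have a failing block. An item has at most $L\cdot6\cdot2^{L+7}L\le2^{3L}$ blocks in all, so $\mathbb E\,\ell(Z)\le2^{-13L}\Lambda$. Markov's inequality completes the proof. $\square$

Call a random set $X$ of cells *spread* if $\Pr[C\subseteq X]\le\prod_{c\in C}q_c$ for every set $C$ of cells.

**Lemma 2.** *Fix a sweep. Let $X$ contain, for each active item $i$, the cell of $(i,g_i)$ in which $\phi_i$ lies, if there is one. Then $X$ is spread.*

*Proof.* First condition on the timetables and on all earlier sweeps. This fixes $A$ and the functions $U_i$. The arrival times are independent, each is uniform on an interval of length $m$, and together they determine the sweep.

Fix $S\subseteq A$, and fix the arrival times outside $S$. We claim that the map

$$(t_i)_{i\in S}\ \longmapsto\ (t_i+s_i)_{i\in S}$$

is injective. Suppose $t$ and $t'$ have the same image. If all sale queries receive the same answers under both, then $s_i=s_i'$ for all $i$, so $t=t'$.

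Otherwise, consider the first sale query whose answers $T$ and $T'$ differ, and let $\sigma$ be its tick. The same items are on offer in both executions. An item $i\in T\setminus T'$ has $s_i=\sigma\le s_i'$, and therefore $t_i'\le t_i$. (For $i\notin S$ this holds with equality.) So its utility at this query is at least as large under $t'$ as under $t$. Symmetrically, an item of $T'\setminus T$ has utility at most as large under $t'$ as under $t$. The buyer prefers $T$ to $T'$ under $t$, so he also does under $t'$. This contradicts his choice of $T'$ and proves the claim.

The map is injective, and it is a translation on each of finitely many measurable pieces. It therefore preserves Lebesgue measure. Since its image is $(2\phi_i)_{i\in S}$, any intervals $(c_i)_{i\in S}$ satisfy

$$\Pr[\phi_i\in c_i\text{ for all }i\in S]\le\prod_{i\in S}\frac{2|c_i|}m.\tag{7}$$

Now remove the conditioning. If $C$ contains two cells of one item, then $\Pr[C\subseteq X]=0$. Otherwise, the event $C\subseteq X$ requires the items of $C$ to be active with the prescribed types, and their midpoints to lie in the prescribed cells. By (5), (7) and the independence of the timetables, its probability is at most a product with one factor per cell. By (4), the factor for a cell of $(i,g)$ is at most

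$$\frac{f_{i,g}}g\cdot\frac8{r_{i,g}\,m}\le\frac{16K}m\,q_g\le q_g.\qquad\square$$

**Lemma 3** (Li, 2026). *Let $Y$ be as in Lemma 1, and let $\mathcal G$ be any family of sets of cells with $\alpha=\Pr[Y\in\mathcal G]>0$. If $X$ is spread, then the probability that $X$ is not contained in the union of two members of $\mathcal G$ is at most $(1-\alpha)/\alpha$.*

We need unequal probabilities $q_c$ and an explicit error bound, so we include the short proof in the appendix.

Call a sweep *good* if its set $X$ is contained in the union of two schedulable sets. By Lemmas 1–3, each sweep is good with probability at least $1-2^{1-9L}$.

**Lemma 4.** *Let $y_i$ and $y_i'$ be the gaps before and after a good sweep. Then*

$$\sum_{i\in A}y_i'\le\frac12\sum_{i\in A}2^{-g_i}y_i+22\eta.$$

*Proof.* Let $A'=\{i\in A:t_i\le2m\}$. An item of $A\setminus A'$ has $y_i<2^{1-N}\ell_i$, so these items have total gap at most $2\eta$.

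For $i\in A'$, let $D_i=s_i-t_i>0$ and $w_i=U_i(D_i)\le y_i$. If $i$ is sold, then $y_i'=w_i$. If not, then $D_i\ge m$, and so $y_i'=y_i\le2w_i$. Hence

$$y'(A)\le2w(A')+2\eta.\tag{8}$$

Each item is sold at most once in the sweep. The buyer's total utility $\mathcal U$ over its sale queries therefore satisfies

$$\mathcal U\le w(A')+2\eta.\tag{9}$$

We now bound $\mathcal U$ from below. Let $Z$ be the union of the exceptional sets of the two schedules. Then $w(A'\cap Z)\le2\ell(Z)\le4\eta$. Let

$$B=\{i\in A'\setminus Z:\ D_i>4\delta_{g_i}\}.$$

For $i\in B$ we have $0<\phi_i\le(5m+1)/2\le3m-\delta_{g_i}$, so $\phi_i$ lies in a cell. One of the two schedules thus contains $i$ at a tick $\sigma_i$ with $|\sigma_i-\phi_i|<\delta_{g_i}<D_i/4$. It follows that

$$t_i+D_i/4<\sigma_i<s_i.$$

So $i$ is on offer in all 16 sale queries of tick $\sigma_i$. By concavity, its utility there is at least $w_i/4$.

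For each tick $\sigma$, the set $B_\sigma=\{i\in B:\sigma_i=\sigma\}$ splits into two feasible sets, because $\mathcal F$ is downward closed. The buyer could take the better of the two. Each of the 16 sale queries at that tick therefore gives him at least $w(B_\sigma)/8$. Summing over ticks gives $\mathcal U\ge2w(B)$, and with (9),

$$w(B)\le w(A')/2+\eta.$$

Every item of $A'\setminus(B\cup Z)$ has $w_i\le y_iN\cdot4\delta_{g_i}/m\le2^{-g_i-3}y_i$. Adding the three parts of $A'$,

$$w(A')\le\frac{w(A')}2+5\eta+\frac18\sum_{i\in A}2^{-g_i}y_i .$$

Solving for $w(A')$ and substituting in (8) proves the lemma. $\square$

*Proof of Theorem 1.* We begin with correctness. An item taken in a sale query has $v_i\ge p_i$, since the buyer could drop it. In the check query every subset of $T$ is feasible, so a declined item has $v_i\le p_i+2^{-L}\ell_i$. Hence $v_i\in I_i$ at all times.

Next we bound the progress in a phase. With probability at least $1-N2^{1-9L}\ge1-2^{-L}$, all its sweeps are good. Suppose they are. Let $A_j$ be the active set of sweep $j$, let $y_i^{(j)}$ be the gap after that sweep, and define

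$$\Psi=\sum_{j=1}^N2^j\sum_{i\in A_j}y_i^{(j)}.$$

Multiply the inequality of Lemma 4 for sweep $j$ by $2^j$, and sum over $j$. An item active with type $g$ in sweep $j$ contributes $\frac12\,2^{j-g}y_i^{(j-1)}$ to the right side. There are two cases.

- If $j-g\ge1$, the item was last active in sweep $j-g$. Its contribution is half the term of $\Psi$ for that activation.
- Otherwise this is its first activation. Its contribution is at most $y_i^{(0)}/2\le\ell_i$.

Each term of $\Psi$ is used at most once. Therefore

$$\Psi\le\Psi/2+\Lambda+22\cdot2^{N+1}\eta,\qquad\text{so}\qquad\Psi\le90\Lambda.$$

Every item is active in one of the last $L$ sweeps. Since $N=4L$, the final gaps sum to at most $90\cdot2^{-3L}\Lambda$.

Consider an item whose final gap is below $2^{-L}\ell_i$. It was sold at least once, and it was declined in the check query after its last sale. Its interval thus has length $2^{-L}\ell_i$. For any other item, $|I_i|\le\ell_i$, and $\ell_i$ is at most $2^L$ times its final gap. So the total length $\Lambda'$ after the phase satisfies

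$$\Lambda'\le(2^{-L}+90\cdot2^{-2L})\Lambda\le2^{1-L}\Lambda.$$

If some sweep is not good, we still have $\Lambda'\le\Lambda$. Hence $\mathbb E\Lambda'\le3\cdot2^{-L}\Lambda\le2^{-L/2}\Lambda$.

The total length starts at no more than $nW$, so its expectation after the last phase is at most $\beta$. By Markov's inequality, the band fails with probability at most $\beta$. All $J$ bands succeed with probability at least $2/3$.

Finally, a phase makes $96Nm=O(KL)$ queries. By (1), $L=O(\log 2n)$, so one band costs

$$O\big(K(L+\log(nW/\beta))\big)=O\big(\kappa J\log(2nW)\big).$$

Summing over the bands gives the stated bound. $\square$

### 2.2. Nearly Matching Lower Bounds

The answers received by any successful algorithm supply a distribution of the kind that Definition 1 asks for.

**Theorem 2.** *Let $0\le\varepsilon\le1/2$. A randomized algorithm that makes at most $Q$ queries, and errs with probability at most $\varepsilon$ on every $v$, has*

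$$Q\ge\kappa\big((1-\varepsilon)\log(W+1)-h(\varepsilon)\big).$$

*Proof.* Draw $v$ uniformly, and fix the algorithm's random bits so that its error probability is at most $\varepsilon$. We may assume it makes exactly $Q$ queries, with answers $T_1,\dots,T_Q$.

Fix a nonempty set $S$. The values outside $S$, together with the sets $T_t\cap S$, determine the entire transcript. Indeed, the earlier answers determine the $t$-th prices. Then $T_t$ is the buyer's favorite among the feasible sets whose intersection with $S$ is $T_t\cap S$. Comparing these sets does not involve the values in $S$.

The values in $S$ are independent of the others. By Fano's inequality,

$$(1-\varepsilon)|S|\log(W+1)-h(\varepsilon)\le\sum_{t=1}^QH(T_t\cap S)\le Q\cdot H(T_\tau\cap S),$$

where $\tau$ is uniform on $[Q]$ and the last step uses concavity of entropy. The law of $T_\tau$ does not depend on $S$. By Definition 1, some nonempty $S$ has $H(T_\tau\cap S)\le|S|/\kappa$. Taking that $S$ and dividing by $|S|$ proves the theorem. $\square$

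For $W\ge\max\{n,2\}$, Theorems 1 and 2 differ by a factor of $O((\log^*\kappa)^2)$. For small $W$, the $\log n$ term of Theorem 1 cannot be dropped. A unit-demand agent has $\kappa=n/\log(n+1)$ by Proposition 1 below, yet needs $\Omega(n)$ queries even when $W=1$ (Zhang & Conitzer, 2020, Proposition 1).

## 3. Evaluating the Entropic Covering Number

### 3.1. Symmetric Constraints

Call $\mathcal F$ *symmetric* if the permutations of $[n]$ that preserve it act transitively on the items. Let $k$ be the largest size of a feasible set, and let $\gamma=(\log|\mathcal F|)/k\ge1$.

**Proposition 1.** *If $\mathcal F$ is symmetric, then $\kappa=n/\log|\mathcal F|$. Suppose also that, for a fixed integer $c\ge1$, either $\gamma\le c$ or $\gamma\ge\log^{(c)}n$. Then for $W\ge\max\{n,2\}$,*

$$Q(\mathcal F,W)=\Theta_c\!\left(\frac{n\log W}{\log|\mathcal F|}\right).$$

*Proof.* Taking $S=[n]$ gives $\kappa\ge n/\log|\mathcal F|$. For the converse we use Shearer's inequality (Chung et al., 1986). It states that if each item lies in a $\rho$ fraction of a list of sets, then the average of $H(T\cap S')$ over the sets $S'$ in the list is at least $\rho H(T)$. Let $T$ be uniform on $\mathcal F$, and list the images of $S$ under all symmetries. They all give the same entropy, and $\rho=|S|/n$. So $H(T\cap S)\ge|S|\log|\mathcal F|/n$, and the uniform distribution attains $\kappa$.

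The lower bound on $Q$ is Theorem 2. For the upper bound, a random image of a largest feasible set shows that $\chi\le n/k=\gamma\kappa$. So (2) settles the case of bounded $\gamma$.

Now suppose $\gamma\ge\max\{24,\log^{(c)}n\}$. Build the sampler from the uniform distribution, and let $g^*=\lfloor\gamma/24\rfloor$. By symmetry, $\mathbb EP_i\le k/n=1/(\gamma\kappa)$. An item of type at most $g^*$ has $h(P_i)\le(5g^*+7)P_i\le\gamma P_i/2$. These types thus contribute at most $1/(2\kappa)$ to $\mathbb E\,h(P_i)$. As in (3), we obtain

$$\sum_{g^*<g\le G}a_{i,g}\ge\frac{2^{-11}-2^{-12}}{\kappa}=\frac{2^{-12}}\kappa.$$

Only $O_c(1)$ bands meet $(g^*,G]$. We may assign all items to these bands and take $J$ to be their number. The proof of Theorem 1 then applies unchanged. $\square$

For example, let the items be the edges of $K_{d,d}$ and let $\mathcal F$ be the matchings. Then $n=d^2$, $k=d$ and $\log|\mathcal F|=\Theta(d\log d)$. So $Q=\Theta(d\log W/\log d)$, a factor of $\log d$ below (2). The same bound holds for planar subgraphs of $K_d$.

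In contrast, suppose the items form $d$ equal catalogues, each of size at least $\log d$, and the buyer may take any subset of one catalogue. Then $\gamma\le2$ and $Q=\Theta(d\log W)$, so parallel binary search is optimal.

### 3.2. General Constraints

Write $\mathcal F_S=\{T\in\mathcal F:T\subseteq S\}$. One might guess that in general the complexity per bit is the worst counting bound over submarkets, $\max_S|S|/\log|\mathcal F_S|$. This is false.

**Proposition 2.** *For infinitely many $n$, there is a knapsack constraint with $|S|/\log|\mathcal F_S|\le8$ for all nonempty $S$, but $\kappa=\Omega(\log n/\log\log n)$.*

*Proof.* The capacity is 1. For $j=0,\dots,d-1$, take $2^j$ items of size $2^{-j}$, so that $n=2^d-1$. The total size is $d$, so $\chi\ge d$. By (1), $\kappa\ge d/\log(ed)$.

Now let $|S|=s$. Fewer than $s/2$ items have size above $4/s$. Any $\max\{1,\lfloor s/4\rfloor\}\ge s/8$ of the other items of $S$ form a feasible set. Counting its subsets gives $\log|\mathcal F_S|\ge s/8$. $\square$

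A correct formula must allow the items to have different weights. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean 1, and define

$$\kappa_{\exp}=\max_{\lambda\ge0,\ \lambda\ne0}\ \frac{\sum_i\lambda_i}{\mathbb E\max_{T\in\mathcal F}\sum_{i\in T}\lambda_i\xi_i}.$$

For a buyer with values $\lambda_i\xi_i$, the numerator is the expected sum of his item values. The denominator is his expected value for the grand bundle.

**Proposition 3.** $\ \kappa_{\exp}\ln2\le\kappa\le4\kappa_{\exp}\ln2.$

The proof is in the appendix. In one direction, the variables $\xi_i$ drive the sampler. In the other, a rule that selects large exponentials must have high entropy or select many items, and random thinning turns the latter into entropy.

## 4. Future Directions

The first question is whether $Q(\mathcal F,W)=\Theta(\kappa\log W)$ for all $\mathcal F$ and $W\ge n$. Our loss comes from treating the bands separately, which we do because (6) requires every type to be at least logarithmic in the length of a phase. Second, Algorithm 1 uses $\mathcal F$ only through $O(n\log 2\kappa)$ precomputed numbers, and the buyer does all the optimization during the queries. It would be useful to compute these numbers efficiently, or to learn them when $\mathcal F$ is unknown. Finally, Lemma 2 uses exact utility maximization, so buyers who optimize only approximately call for a different argument.

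## A. Omitted Proofs

*Proof of Lemma 3.* The method is that of Li (2026); see also Fang & Wang (2026). For a cell $c$ and a set $C$ of cells, define

$$\psi_c(Y)=\frac{\mathbf 1[c\in Y]-q_c}{\sqrt{q_c(1-q_c)}},\qquad z_C=\mathbb E\Big[\mathbf 1[Y\in\mathcal G]\prod_{c\in C}\psi_c(Y)\Big].$$

The products of the $\psi_c$ form an orthonormal basis. So $z_\emptyset=\alpha$ and $\sum_{C\ne\emptyset}z_C^2=\alpha(1-\alpha)$.

Let $Y'$ be an independent copy of $Y$. The factor $1-\frac{1-q_c}{q_c}\psi_c(Y)\psi_c(Y')$ vanishes when $c\notin Y\cup Y'$. Suppose a fixed set $S$ of cells is not contained in the union of two members of $\mathcal G$. Then

$$0=\mathbb E\Big[\mathbf 1[Y,Y'\in\mathcal G]\prod_{c\in S}\Big(1-\frac{1-q_c}{q_c}\psi_c(Y)\psi_c(Y')\Big)\Big]=\sum_{C\subseteq S}(-1)^{|C|}z_C^2\prod_{c\in C}\frac{1-q_c}{q_c}.$$

Separating the term $C=\emptyset$ gives

$$\alpha^2\le\sum_{\emptyset\ne C\subseteq S}\frac{z_C^2}{\prod_{c\in C}q_c}.$$

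The right side is nonnegative for every $S$. Since $X$ is spread, its expectation at $S=X$ is at most $\sum_{C\ne\emptyset}z_C^2=\alpha(1-\alpha)$. Markov's inequality gives the bound $(1-\alpha)/\alpha$. $\square$

*Proof of Proposition 3.* Run the sampler, accepting $i$ exactly when $\xi_i\ge\ln(1/P_i)$. This event has conditional probability $P_i$, so the output $T$ is feasible. Moreover,

$$\mathbb E\big[\xi_i\mathbf 1[i\in T]\big]=\mathbb E\big[P_i\ln(e/P_i)\big]\ge\ln2\cdot\mathbb E\,h(P_i)\ge\frac{\ln2}\kappa.$$

Multiplying by $\lambda_i$ and summing gives $\kappa_{\exp}\le\kappa/\ln2$.

For the other inequality, consider all randomized rules that choose a feasible set $T$ after seeing $\xi$. Their vectors $(\mathbb E[\xi_i\mathbf 1[i\in T]])_i$ form a bounded convex set. For each $\lambda\ge0$, some vector in this set has inner product at least $\sum_i\lambda_i/\kappa_{\exp}$ with $\lambda$. Apply the minimax theorem to the closure of the set. For any $0<x<1/\kappa_{\exp}$, we obtain a rule whose vector has all coordinates at least $x$.

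Fix $S$, and let $\pi_R=\Pr[T\cap S=R]$. Since $\mathbb Ee^{\xi_i/2}=2$, Jensen's inequality gives, whenever $\pi_R>0$,

$$\mathbb E\big[\xi(R)/2\ \big|\ T\cap S=R\big]\le\ln\mathbb E\big[e^{\xi(R)/2}\ \big|\ T\cap S=R\big]\le\ln\frac{2^{|R|}}{\pi_R}.$$

Averaging over $R$,

$$x|S|/2\le\ln2\cdot\big(\mathbb E|T\cap S|+H(T\cap S)\big).$$

Let $T'$ equal $T$ with probability $1/2$, and a uniformly random subset of $T$ otherwise. Then $T'$ is feasible, and

$$H(T'\cap S)\ge\frac{H(T\cap S)+\mathbb E|T\cap S|}2\ge\frac{x|S|}{4\ln2}.$$

This holds for every $S$, so $\kappa\le(4\ln2)/x$. Letting $x$ tend to $1/\kappa_{\exp}$ completes the proof. $\square$
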